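# On the time needed to approximate the smoothing probabilities of hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations a hidden Markov model with $K$ states needs before its smoothing probabilities are close to their double-sided limits. Under the cluster assumption, with parameters bounded from below, the worst case is $\exp(\Theta(K^2))$. Under its known relaxation, Kaijser's subrectangularity condition, the worst case is $\exp(\exp(\Theta(K)))$, even when all nonzero parameters are at least inverse polynomial in $K$. For the same lengths of time, the optimal segmentation risk can stay near $1/2$ although its limit is near $0$.

## 1. Introduction

Let $Y=\{Y_t\}_{t\in\mathbb Z}$ be a stationary Markov chain on a set $S$ of $K\ge2$ states, with irreducible aperiodic transition matrix $P$. Given $Y$, the observations $X_t$ are independent. They take values in a standard Borel space, and $X_t$ has density $f_{Y_t}$ with respect to a measure $\mu$. The pair $(Y,X)$ is a *hidden Markov model* (HMM). We write $X_u^v=(X_u,\dots,X_v)$, and $\|\cdot\|$ is the total variation ($L^1$) norm.

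Our subject is the *smoothing probabilities* $P(Y_t\in\cdot|X_z^n)$. Under the cluster assumption **A**, recalled in Section 2.2, Lember (2011, Corollary 2.1) showed that for some constant $\rho\in(0,1)$ and some finite random variable $C_1$,

$$\|P(Y_t\in\cdot|X_{z_1}^n)-P(Y_t\in\cdot|X_{z_2}^n)\|\le C_1\rho^{t-1}\quad\text{a.s.},\qquad z_2\le z_1\le1\le t\le n.\tag{1}$$

He deduced that the double-sided limits are approached exponentially fast. Lember and Sova (2021) replaced **A** by a weaker condition, which for finite alphabets is essentially the subrectangularity condition **B** of Kaijser (1975). To see how far these results can be improved, we study

$$\Delta(n):=E\|P(Y_0\in\cdot|X_{1-n}^n)-P(Y_0\in\cdot|X_{-\infty}^\infty)\|,\qquad W:=\min\{n\ge1:\Delta(n)\le1/2\}.$$

The proof of (1) gives a value of $1-\rho$ that is exponentially small in the primitivity index of the cluster. This index can be of order $K^2$. Our first main result shows that the loss is real. Let $p$ be the smallest positive transition probability, and let $b$ be the mass shared by the emission distributions of the cluster. Proposition 2.1 gives $W\le cK^4(pb)^{-K(K+1)/2}$. For every $b\le1/2$, Theorem 2.1 gives models with $p\ge1/3$ in which

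$$W=b^{-K^2/4+O(K)},\qquad\text{and (1) forces}\quad 1-\rho\le b^{K^2/4-O(K)}.$$

The hidden chain of these models mixes in $O(K^3)$ steps. Windows of length $e^{cK^2}$ are also needed in the classical setting of positive emission densities (Le Gland and Mevel, 2000).

Our second main result, Theorem 2.2, shows that relaxing **A** to **B** costs a further exponential. There are models satisfying **B**, with all nonzero parameters at least $K^{-11}$, in which

$$W\ge2^{2^{cK}}.$$

Proposition 2.3 shows that this order is the worst possible. The example needs parameters of very high precision. Indeed, by Theorem 2.3, a model with denominators $q$ that forgets its initial state at all does so within $q^{O(K^2)}$ steps. This order is also attained.

The earlier lower bounds that we know are of a different kind. Collet and Leonardi (2014) relate the memory loss of a fixed model to its Lyapunov exponents. Dobson et al. (2026) exhibit a forgetting time linear in $K$ under an observability condition. For predicting the next observation to a fixed accuracy, windows of order $\log K$ are sufficient and can be necessary (Sharan et al., 2018). Chigansky and van Handel (2010) characterize the models that forget, and Mehta (2026) obtains rates from a model-dependent Poincaré constant.

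The results also apply to segmentation. Lember (2011, Theorem 3.1) proved that the optimal risk $R(X_1^n)$ converges to a constant $R$, and proposed to find $R$ by simulation. Section 3 shows that such a simulation can be wrong by almost $1/2$ for all $n\le e^{cK^2}$ under **A**, and for all $n\le2^{2^{cK}}$ under **B**.

## 2. Approximation of the smoothing probabilities

### 2.1. Preliminaries

Throughout, $c$ is a positive absolute constant whose value may change. Probability vectors are rows, $\mathbf 1$ is the column of ones, $|\cdot|$ is the Euclidean norm, and $\wedge$ is the coordinatewise minimum. Put $M_x(i,j):=P(i,j)f_j(x)$. For a word $w=x_1\cdots x_n$, of length $|w|=n$, put $M_w:=M_{x_1}\cdots M_{x_n}$.

Our lower bounds take the following form. A model is *$(T,\varepsilon)$-slow* if

$$E\max_yP(Y_0=y|X_{-\infty}^\infty)\ge1-\varepsilon,\tag{2}$$

$$E\Big(\max_yP(Y_t=y|X_1^n)-\tfrac12\Big)^+\le\varepsilon\qquad\text{for all }1\le t\le n\le T.\tag{3}$$

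The largest entries of two probability vectors differ by at most half of their distance. Hence such a model has $\Delta(n)\ge1-4\varepsilon$ whenever $2n\le T$. If $\varepsilon<1/8$, then $W>T/2$.

For upper bounds we use the *forgetting time* $F:=\min\{n\ge1:\Phi(n)\le1/8\}$, where

$$\Phi(n):=E\|P(Y_n\in\cdot|X_1^n,Y_0)-P(Y_n\in\cdot|X_1^n)\|.$$

**Lemma 2.1.** *We have $\Delta(n)\le4\Phi(n)$. In particular, $W\le F$.*

*Proof.* For random elements $A,B,H$, let $D(A;B|H):=E\|P(B\in\cdot|A,H)-P(B\in\cdot|H)\|$. This is the distance between their joint law and the law that makes $A$ and $B$ conditionally independent given $H$. So it is symmetric in $A,B$, and it does not increase when $A$ or $B$ is passed through a channel. By the triangle inequality,

$$D(A;B|H,B')\le D(A;(B,B')|H)+D(A;B'|H)\le2D(A;(B,B')|H).$$

The Markov property gives $D\big((Y_0,X_{-\infty}^0);(Y_n,X_{n+1}^\infty)\big|X_1^n\big)=\Phi(n)$. Thus both $D(X_{n+1}^\infty;Y_0|X_{-\infty}^n)$ and $D(X_{-\infty}^0;Y_n|X_1^{2n})$ are at most $2\Phi(n)$. Shift time by $-n$ in the second term and add the two bounds. ∎

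We bound $\Phi$ by following a variance, an idea used by Kim and Mehta (2023) and Mehta (2026). Let

$$G_t:=P(Y_0\in\cdot|X_1^t,Y_t),\quad H_t:=P(Y_0\in\cdot|X_1^t),\quad V_t:=E\big[|G_t-H_t|^2\big|X_1^t\big]\le1.$$

By the symmetry of $D$, we have $\Phi(t)=E\|G_t-H_t\|\le(K\,EV_t)^{1/2}$. The Markov property gives $G_{t+s}=E[G_t|X_1^{t+s},Y_{t+s}]$ and $H_{t+s}=E[G_t|X_1^{t+s}]$. Therefore

$$V_t-E[V_{t+s}|X_1^t]=E\big[|G_t-G_{t+s}|^2+|H_{t+s}-H_t|^2\big|X_1^t\big],\tag{4}$$

and $V_t$ is a supermartingale.

Given $X_1^t$, each coordinate of $G_t-H_t$ has the form $g(Y_t)$, where $|g|\le1$ pointwise and $g$ has mean zero under $\varphi=P(Y_t\in\cdot|X_1^t)$. This coordinate contributes $\operatorname{Var}_\varphi g$ to $V_t$. To the right side of (4) it contributes

$$\mathcal E_s(\varphi,g):=E_\varphi\big(g(Y_0)-E_\varphi[g(Y_0)|X_1^s,Y_s]\big)^2+E_\varphi\big(E_\varphi[g(Y_0)|X_1^s]\big)^2,$$

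where $E_\varphi$ refers to the model started with $Y_0\sim\varphi$.

**Lemma 2.2.** *Let the alphabet be finite, with $\mu$ the counting measure. Suppose that for some $s\ge1$ and $\kappa>0$, all probability vectors $u,v$ satisfy*

$$\sum_{|w|=s}\|uM_w\wedge vM_w\|+\sum_{|w|=s}|(u-v)M_w\mathbf 1|\ge\kappa.\tag{5}$$

*Then $\Phi(n)\to0$ and $F\le csK^2\kappa^{-2}$.*

*Proof.* Write $\varphi g^+=au$ and $\varphi g^-=av$, where $a=\frac12E_\varphi|g(Y_0)|\ge\frac12\operatorname{Var}_\varphi g$. Denote the two sums in (5) by $\Sigma_1,\Sigma_2$.

The first variable squared in $\mathcal E_s$ has $L^1$ norm at least $2a-a\sum_w\|(u-v)M_w\|=2a\Sigma_1$. The second has $L^1$ norm $a\Sigma_2$. Hence $\mathcal E_s\ge a^2\kappa^2/2\ge\kappa^2(\operatorname{Var}_\varphi g)^2/8$.

Summing over the coordinates and using Jensen's inequality, we get $EV_{t+s}\le EV_t-\kappa^2(EV_t)^2/(8K)$. It follows that $EV_{ks}\le8K/(\kappa^2k)$, which proves both claims. ∎

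### 2.2. The cluster assumption

For $C\subset S$, let $\mathcal X_C:=\bigcap_{i\in C}\{f_i>0\}$. The set $C$ is a *cluster* if $\int_{\mathcal X_C}f_j\,d\mu$ is positive exactly for $j\in C$.

**Assumption A.** For some cluster $C$, the restriction $P_C$ of $P$ to $C\times C$ is primitive.

The *overlap* of the cluster is $b:=\int\min_{i\in C}f_i\,d\mu>0$. Let $s$ be the scrambling index of $P_C$ (Akelbek and Kirkland, 2009), that is, the least $s\ge1$ such that

$$\alpha:=\min_{i,i'\in C}\|P_C^s(i,\cdot)\wedge P_C^s(i',\cdot)\|>0.$$

A shortest pair of paths leading from two states to a common state never repeats an unordered pair. So $s\le K(K-1)/2$. Also $\alpha\ge p^s$.

**Proposition 2.1.** *Under* **A**,

$$W\le F\le cK^4p^{-K}\alpha^{-1}b^{-s-1}\le cK^4(pb)^{-K(K+1)/2}.$$

*Proof.* Put $\eta:=\alpha b^s$, and let $\varphi$ be supported in $C$. For any two starting states in $C$, the laws of $(X_1^s,Y_s)$ share mass at least $\eta$. Thus the operator

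$$g\mapsto E_\varphi\big[E_\varphi[g(Y_0)|X_1^s,Y_s]\big|Y_0\big]$$

contracts oscillations by the factor $1-\eta$. It is self-adjoint on $L^2(\varphi)$, so its norm on centred functions is at most $1-\eta$ (cf. Cohen et al., 1993). Hence $\mathcal E_s(\varphi,g)\ge\eta\operatorname{Var}_\varphi g$. By (4), $E[V_{t+s}|X_1^t]\le(1-\eta)V_t$ on the event $\{X_t\in\mathcal X_C\}$.

Let $\tau_0=-s$, and let $\tau_k$ be the first $t>\tau_{k-1}+s$ with $X_t\in\mathcal X_C$. From any state, such an observation occurs within $K$ steps with probability at least $bp^K$. Optional stopping and Markov's inequality give

$$EV_n\le(1-\eta)^k+P(\tau_k+s>n)\le e^{-\eta k}+\frac kn\Big(s+\frac K{bp^K}\Big).$$

Take $k=\lceil\eta^{-1}\log(128K)\rceil$, and then the least $n$ that makes the last term at most $1/(128K)$. For this $n$, $\Phi(n)\le1/8$. ∎

We now construct slow models. They combine Wielandt's (1950) cycle with a shortcut and the two indistinguishable sheets of Kaijser's (1975) counterexample.

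Let $m$ be large, $S=\mathbb Z_{2m}$ and $\theta\in[1/3,2/3]$. The chain moves from $y$ to $y+1$, except that from $y\in\{0,m\}$ it *skips* to $y+2$ with probability $\theta$. It is irreducible and aperiodic, and $p\ge1/3$. It mixes in $O(m^3)$ steps, because two copies can be coupled so that the difference between their $k$th visiting times of $0$ is a lazy simple random walk started within $2m$ of zero.

Put $Z_t:=Y_t\bmod m$. Let $\sigma(y)=1$ for $0\le y<m$, and $\sigma(y)=-1$ otherwise. Opportunities to skip are at least $m-1$ steps apart, so at most $m-1$ skips occur in $L:=(m-1)^2$ steps. Consequently:

$$\text{two paths of }Z\text{ that agree at times }t<t'\le t+L\text{ make equally many skips in between.}\tag{6}$$

So an observer who follows $Z$ loses track of the sheet $\sigma(Y_t)$ only by losing track of $Z$ for about $K^2/4$ consecutive steps.

Let $Q_z$, $z\in\mathbb Z_m$, be distributions with densities $q_z$, and let $\mathcal U$ be a set with $Q_z(\mathcal U)\ge1/2$ for all $z$. Assume that whenever two paths $z,z'$ of $Z$ differ at every time of an interval $I$ of length $n\ge m$,

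$$\prod_{t\in I}\int\sqrt{q_{z_t}q_{z'_t}}\le\beta^n.\tag{7}$$

The observation is $X_t=(U_t,\xi_t)$, where $U_t\sim Q_{Z_t}$, and $\xi_t=\pm1$ has conditional mean $\delta\sigma(Y_t)I_{\mathcal U}(U_t)$ given $(Y,U)$. Put

$$T:=3^{-m}\beta^{-L}.$$

Fix $\beta_0<1$. Below, $o(1)$ refers to $m\to\infty$, uniformly in $0<\beta\le\beta_0$ and in all other parameters.

Let $\hat Z_1^N$ maximize $\prod_{t=1}^Nq_{z_t}(U_t)$ over all paths of $Z$, and let $\hat Y$ be a lift of $\hat Z$ to a path of $Y$. Both are chosen as functions of $U_1^N$. An *error interval* is a maximal interval on which $\hat Z\ne Z$. The next lemma uses the error event argument of Viterbi decoding (Forney, 1973).

**Lemma 2.3.** *Let $N\le2m^2T$.*

*(i) A given time lies in an error interval of length at least $m$ with probability $o(1)$.*

*(ii) With probability $1-o(1)$, all error intervals are shorter than $L$.*

*(iii) An error interval containing neither $1$ nor $N$ has length at least $m$.*

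*Proof.* Replacing $\hat Z$ by $Z$ on an error interval produces another path. So on this interval the likelihood of $\hat Z$ is at least that of $Z$. Fix an interval of length $n\ge m$. Given $Z$, a fixed path that differs from $Z$ throughout the interval has this property with probability at most $\beta^n$, by (7) and Markov's inequality. There are at most $2m\,2^{n/(m-1)}$ paths. Hence the interval is an error interval with probability at most $2m\gamma^n$, where $\gamma:=2^{1/(m-1)}\beta$ is bounded away from $1$ for large $m$.

The probability in (i) is therefore at most $\sum_{n\ge m}2mn\gamma^n=o(1)$. The probability that (ii) fails is at most $2mN\gamma^L/(1-\gamma)=O(m^3(2/3)^m)$.

For (iii), the paths separate at the state $0$, where exactly one of them skips. The other needs $m$ steps to return to $0$, and it is one or two positions behind at each of these $m$ times. ∎

**Proposition 2.2.** *If $\delta^2=1/(mT)$, the model is $(T,o(1))$-slow. If $\delta=0$, then $\Phi(n)\ge1-o(1)$ for all $1\le n\le T$.*

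*Proof.* Let $\delta^2=1/(mT)$ and $n\le T$. The relative entropy of the law of $(Y_1^n,X_1^n)$ with respect to its version with $\delta=0$ is at most $n\delta^2\le1/m$. That version is invariant under $Y\mapsto Y+m$. By Pinsker's inequality,

$$E\|P(Y_t\in\cdot|X_1^n)-P(Y_t+m\in\cdot|X_1^n)\|\le2\sqrt{2/m}.$$

Every probability vector $u$ satisfies $2u(y)-1\le u(y)-u(y+m)$, so (3) follows.

For (2), take $N=\lceil m^2T\rceil$. By Lemma 2.3, $P(\hat Z_t\ne Z_t)=o(1)$ for $m<t\le N-m$. Thus, with probability $1-o(1)$, there are at most $N/12$ errors, all error intervals are shorter than $L$, and at least $N/3$ of the $U_t$ lie in $\mathcal U$.

On this event, (6) shows that $\hat Y_t-Y_t$ has the same value $J\in\{0,m\}$ at all times without an error. Given $(Y,U)$, the sum $\sum_{t=1}^N\xi_t\sigma(\hat Y_t)$ has independent terms. Its mean is at least $\delta N/6$ if $J=0$, and at most $-\delta N/6$ if $J=m$. By Hoeffding's inequality, its sign identifies $J$ except with probability $e^{-\delta^2N/72}\le e^{-m/72}$. So $Y_{\lfloor N/2\rfloor}$ can be recovered from $X$ with probability $1-o(1)$, which gives (2).

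Now let $\delta=0$ and $N=n\le T$. With probability $1-o(1)$, all error intervals are shorter than $L$, and those containing $1$ or $n$ are shorter than $m$. Then the numbers of skips of $Y_1^n$ and $\hat Y_1^n$ differ by at most two. Hence

$$Y_n\in Y_0+\hat Y_n-\hat Y_1+\{-1,\dots,4\}.$$

This set is determined by $(Y_0,X_1^n)$. By symmetry, $P(Y_n\in\cdot|X_1^n)$ gives mass at most $1/2$ to any six consecutive states. The claim follows. ∎

We use two choices of $Q_z$. The first needs only two distributions.

**Lemma 2.4.** *For large $m$, there is a labelling $\chi:\mathbb Z_m\to\{0,1\}$ with the following property. For any densities $q^0,q^1$, the choice $q_z=q^{\chi(z)}$ satisfies (7) with $\beta=(\int\sqrt{q^0q^1})^{1/24}$.*

*Proof.* Choose $\chi$ uniformly at random, and let $\ell=\lceil m/3\rceil$. For $z\ne z'$, the edges $\{z+i,z'+i\}$, $0\le i<\ell$, form a forest, since an arc of at most $m/2$ points contains no full orbit of a nonzero translation. So the events $\chi(z+i)\ne\chi(z'+i)$ are independent, each with probability $1/2$. Fewer than $\ell/4$ of them occur with probability at most $e^{-\ell/8}$. As $m^2e^{-\ell/8}<1$, some $\chi$ gives at least $m/12$ differences for every pair $z\ne z'$.

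Among $m$ consecutive times, each of two paths skips at most once. So there are $\ell$ consecutive times during which neither skips. The labels in (7) therefore differ at least $\lfloor n/m\rfloor m/12\ge n/24$ times. ∎

The second choice is the *erasure model*. Here $0<b\le1/2$, and $U_t=*$ with probability $b$, while otherwise $U_t=Z_t$. We take $\mathcal U=\mathbb Z_m$, $\beta=b$ and $\delta^2=1/(mT)$. Assumption **A** holds with $C=S$ and overlap $b$.

Slowness alone does not bound $\rho$ in (1), because one rare observation block might destroy all memory. To exclude this, we take $\theta=(\sqrt5-1)/2$ for odd $m$ and $\theta=(3-\sqrt5)/2$ for even $m$.

**Lemma 2.5.** *In the erasure model with $m$ large, (1) implies $\rho\ge1-1/T$.*

*Proof.* For $0\le z,z'<m$, define, when the denominator is positive,

$$\lambda(n,z,z'):=\frac{P^n(z,z')-P^n(z,z'+m)}{P^n(z,z')+P^n(z,z'+m)}.$$

By (6), $|\lambda|=1$ for $n\le L$. We claim that always $|\lambda|\ge5^{-n}$.

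Lift the paths to the integers. A path of $n$ steps from $z$ to $z'+jm$ contributes $(-1)^j\theta^i(1-\theta)^{i'}$ to the numerator. Here $i=jm+z'-z-n$ is its number of skips, and $i+i'$ is the number of multiples of $m$ in $[z,z'+jm)$. So $i+i'-j$ does not depend on the path.

Replace $\theta$ by its conjugate $\bar\theta$ in $\mathbb Q(\sqrt5)$. For odd $m$, we have $\bar\theta<0$ and $j+i$ has fixed parity. For even $m$, we have $\bar\theta>1$ and $j+i'$ has fixed parity. In both cases all terms get the same sign. The conjugate of the numerator is thus nonzero, and its modulus is at most $(|\bar\theta|+|1-\bar\theta|)^n\le5^n$. A nonzero algebraic integer has norm at least $1$ in modulus, and the denominator is at most $1$. This proves the claim.

Work on the event $\{U_0\ne*,\,U_1\ne*\}$, which has positive probability. Let $1=\tau_0<\tau_1<\cdots$ be the unerased positive times, and put

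$$\nu_k:=E[\sigma(Y_{\tau_k})|X_1^{\tau_k}],\qquad\nu_k':=E[\sigma(Y_{\tau_k})|X_0^{\tau_k}].$$

With $\lambda_k:=\lambda(\tau_k-\tau_{k-1},Z_{\tau_{k-1}},Z_{\tau_k})$, Bayes' formula shows that both sequences obey the recursion

$$\nu\mapsto\frac{\lambda_k\nu+\delta\xi_{\tau_k}}{1+\delta\xi_{\tau_k}\lambda_k\nu}.$$

The step from time $0$ to time $1$ applies an injective map of this form to $0$ and to $\delta\xi_0$, so $\nu_0\ne\nu_0'$. Subtracting the recursions and using $\log(1+x)\le x$, we get

$$\log\frac{|\nu_k-\nu_k'|}{|\nu_{k-1}-\nu_{k-1}'|}\ge\log|\lambda_k|+\log(1-\delta^2)-\delta\xi_{\tau_k}\lambda_k(\nu_{k-1}+\nu_{k-1}').$$

The gaps $\tau_k-\tau_{k-1}$ are i.i.d. geometric. So the lower limit of the averages of $\log|\lambda_k|$ is at least $-(\log5)\,b^L(L+2)\ge-2m^2b^L$. Given $(Y,U)$, the variables $\xi_{\tau_k}-\delta\sigma(Y_{\tau_k})$ are independent and centred. By the strong law for bounded martingale differences, the lower limit of the averages of the last term is at least $-2\delta^2$. Hence, almost surely on our event,

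$$\liminf_k\frac1k\log|\nu_k-\nu_k'|\ge-2m^2b^L-4\delta^2=-\frac{2m^23^{-m}+4/m}{T}\ge-\frac1T.$$

On the other hand, (1) with $z_1=1$, $z_2=0$ and $t=n=\tau_k$ gives $|\nu_k-\nu_k'|\le C_1\rho^k$. So $\rho\ge e^{-1/T}$. ∎

**Theorem 2.1.** *Let $K=2m$ be large.*

*(i) For every $b\in(0,1/2]$, there is a $K$-state model satisfying* **A***, with $p\ge1/3$ and overlap $b$, that is $(T,o(1))$-slow for $T=3^{-m}b^{-(m-1)^2}$. In this model*

$$\log W=\Big(\frac{K^2}4+O(K)\Big)\log\frac1b,$$

*and (1) fails for every $\rho<1-1/T$, whatever the finite random variable $C_1$.*

*(ii) There is an $(e^{cK^2},o(1))$-slow $K$-state model with transition probabilities in $\{0,\frac12,1\}$, four letters, and all emission probabilities at least $1/10$.*

*Proof.* For (i), take the erasure model. By Proposition 2.2 and Lemma 2.5, only the upper bound on $W$ remains. Two states are at circular distance at most $m$. If only the trailing path skips, the two paths meet within $m^2$ steps, so $s\le m^2$. A path of that length has at most $m+2$ opportunities to skip, so $\alpha\ge3^{-m-2}$. Now apply Proposition 2.1.

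For (ii), take $\theta=1/2$ and $\mathcal U=\{0,1\}$. Use Lemma 2.4 with $q^0=(3/4,1/4)$ and $q^1=(1/4,3/4)$, and apply Proposition 2.2. ∎

Thus, with $p\ge1/3$, $K$ large and $b$ small, the worst-case coefficient of $K^2\log(1/b)$ in $\log W$ lies asymptotically between $1/4$ and $1/2$. We do not determine it.

### 2.3. The subrectangularity assumption

In this subsection the alphabet is finite, and $p_*\le1/2$ is a lower bound for the nonzero entries of the matrices $M_x$.

**Assumption B.** For some word $w_*$, the set $\{(i,j):M_{w_*}(i,j)>0\}$ is a nonempty product set.

Assumption **A** implies **B**: take a long repetition of a letter from $\mathcal X_C$.

Following Travers (2014), call two states $i,i'$ *mergeable* if $M_w(i,\cdot)\wedge M_w(i',\cdot)\ne0$ for some word $w$. A shortest such word has length at most $K(K-1)/2$, and it can be extended to any greater length.

**Proposition 2.3.** *Under* **B***, we have $\Phi(n)\to0$ and $W\le F\le p_*^{-cK3^K}$.*

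*Proof.* We verify (5) with $s=3^K$. Put $r:=p_*^s/(2K)$. One of the intervals $(r^{k+1},r^k]$, $1\le k\le2K+1$, contains no entry of $u$ or $v$. For this $k$, the sets $A=\{i:u_i>r^k\}$ and $B=\{i:v_i>r^k\}$ are nonempty, and $v$ has mass at most $r^kp_*^s/2$ outside $B$. If $A\times B$ contains a mergeable pair, the first sum in (5) is at least $r^kp_*^s$.

Otherwise, choose a word $w'$ leading from a state of $A$ to a nonzero row of $M_{w_*}$. Then $w'w_*$ can be emitted from $A$. It cannot be emitted from $B$, since **B** would then give a mergeable pair. The sets reached from $A$ and from $B$ by a common word are disjoint, so this pair of sets takes at most $3^K$ values. By removing repetitions and then extending, we obtain a word $w$ of length $s$ that can be emitted from $A$ but not from $B$. For this word, $(u-v)M_w\mathbf 1\ge r^kp_*^s/2$.

In both cases (5) holds with $\kappa=r^{2K+2}$, and Lemma 2.2 applies. ∎

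To attain this order, we construct a random word together with a hidden sign. One exponentially long word determines the sign, but on average the word gives doubly exponentially little information about it. Automata whose shortest rejected word is exponentially long are well known (Ellul et al., 2005). The difficulty here is to make the information in all the other words cancel.

Let $a_k:=2^{-2^k}$, so that $a_k=a_{k-1}^2$. We define an automaton $\mathcal A_d$ over the letters $1,\dots,d$. It has a state $o$ of level $0$ and, for $1\le k\le d$, four states $(k,0),\dots,(k,3)$ of level $k$. The states $o$ and $(k,0)$ are *initial*. All states except the $(k,1)$ are *final*, with *exit biases*

$$\operatorname{ex}(o)=1,\quad\operatorname{ex}(k,0)=a_{k-1}^2-a_{k-1},\quad\operatorname{ex}(k,2)=a_{k-1}^2,\quad\operatorname{ex}(k,3)=-a_{k-1}^3.$$

The transitions on a letter $l$ are as follows.

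(a) A state of level greater than $l$ stays where it is, with bias $1$.

(b) At level $l$, the transitions $(l,0)\to(l,1)$, $(l,1)\to(l,2)$, $(l,1)\to(l,3)$ and $(l,2)\to(l,2)$ have bias $1$, and $(l,3)\to(l,3)$ has bias $a_{l-1}$.

(c) Every final state $x$ of level less than $l$ leads to every initial state of level less than $l$, with bias $\operatorname{ex}(x)$.

A *run* on a word is a path that reads the word and goes from an initial state to a final state. Its *weight* is $2^{-j}$, where $j$ is its number of visits to $o$. Its *bias* is the product of its transition biases and the exit bias of its last state. Define the Zimin words by letting $w^{(0)}$ be empty and $w^{(k)}=w^{(k-1)}\,k\,w^{(k-1)}$.

**Lemma 2.6.** *For every word over $\{1,\dots,d\}$, the sum of weight times bias over its runs in $\mathcal A_d$ equals $a_d$. The word $w^{(d)}$ has exactly one run, and this run has bias $1$.*

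*Proof.* For $d=0$ there is only the empty word, and its single run has weight $1/2$ and bias $1$. Let $d\ge1$, put $a=a_{d-1}$, and suppose that the word contains the letter $d$ exactly $i$ times. These letters cut it into $i+1$ possibly empty pieces.

By (c), a run that avoids level $d$ is an arbitrary choice of runs of $\mathcal A_{d-1}$ on the pieces, and weights and biases multiply. By induction, these runs contribute $a^{i+1}$.

Level $d$ can be neither entered nor left, so every other run starts at $(d,0)$ and stays at that level. These runs contribute $a^2-a$ if $i=0$. There are none if $i=1$. They contribute $a^2-a^3a^{i-2}$ if $i\ge2$. In each case the total is $a^2=a_d$.

The statement about $w^{(d)}$ follows by induction from the case $i=1$. ∎

Next we turn the automaton into a random walk whose vertices emit letters. Give each state of $\mathcal A_d$ the letter set $\{0\}$. Subdivide the transitions by new vertices:

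- for each state of level $k\ge2$, one vertex with letter set $\{1,\dots,k-1\}$, which carries its loops (a);
- for each transition (b), one vertex with letter set $\{l\}$;
- for each $l$, one vertex with letter set $\{l\}$, shared by all transitions (c) on that letter.

The first half of a transition keeps its bias, and the second half has bias $1$. This gives $14d-3$ *inner* vertices. Add a source, with edges of bias $1$ to the initial states. Add a sink, with an edge of bias $\operatorname{ex}(x)$ from each final state $x$.

Put $\omega:=1/(28d^2)$. An edge into an inner vertex with $j$ letters gets mass $j\omega$, except that edges into $o$ get mass $\omega/2$. Edges into the sink get mass $1$. Let $h(x)$ be the sum, over paths from $x$ to the sink, of the product of their edge masses, with $h(\text{sink})=1$.

The walk starts at the source and follows an edge $x\to x'$ with probability $\operatorname{mass}(x,x')h(x')/h(x)$. Each inner vertex emits a uniform letter from its set. The output has the form $0l_10\cdots l_j0$, and we call $\mathbf w=l_1\cdots l_j$ the word of the walk. On each edge traversed, draw an independent sign whose mean is the bias of that edge. Let $\zeta$ be the product of these signs.

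**Lemma 2.7.** *The walk is well defined, and its nonzero transition probabilities are at least $\omega^4/4$. On average it makes at most $4$ visits to inner vertices. Moreover,*

$$E\big|E[\zeta|\mathbf w]\big|\le2a_d,\qquad P(\mathbf w=w^{(d)})>0,\qquad P(\zeta=1|\mathbf w=w^{(d)})=1.$$

*Proof.* The edges from any vertex to inner vertices have total mass at most $14d^2\omega=1/2$, so $h\le2$. Every vertex reaches the sink through at most three further inner vertices, by a path that avoids $o$ or has mass $\omega/2$. So $h\ge\omega^3$. This proves the first claim.

All initial states are final. Hence $h(\text{source})$ is at least the total mass leaving the source, which is at least $\omega$. It follows that the walk makes exactly $j$ inner visits with probability at most $2^{1-j}$, and the mean is at most $4$.

A word $w$ together with a given run on it has probability $\omega^{2|w|+1}/h(\text{source})$ times the weight of the run. The conditional mean of $\zeta$ is the bias of the run. By Lemma 2.6,

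$$E\big|E[\zeta|\mathbf w]\big|=\frac{a_d}{h(\text{source})}\sum_w\omega^{2|w|+1}\le\frac{a_d}{1-d\omega^2}\le2a_d.$$

The last two claims also follow from Lemma 2.6. ∎

**Theorem 2.2.** *For every $d\ge2$, there is a $(2^{2^d},5/d)$-slow model that satisfies* **B** *and has $d\le K\le56d$ states, $d+5$ letters and $p_*\ge cd^{-10}$. Consequently, among the models satisfying* **B** *with at most $K$ states and $p_*=K^{-11}$, the worst-case value of $W$ is $\exp(\exp(\Theta(K)))$.*

*Proof.* Every state carries a sign $\sigma$, whose value at time $t$ is denoted by $\sigma_t$. There are four *idle* states $(\sigma,e)\in\{\pm1\}^2$. They emit the letter *keep* if $e=1$ and *switch* if $e=-1$. From an idle state, with probability $1-1/d$, the chain moves to $(\sigma e',e')$, where $e'$ is a fair sign.

With probability $1/d$ it instead takes the first step of an *excursion*, which is an independent copy of the walk. During an excursion the state is $(x,\sigma,\sigma')$. Here $x$ is the current vertex, $\sigma$ is frozen, and $\sigma'$ is $\sigma$ times the product of the signs drawn so far. Inner vertices emit as above. The sink emits $\oplus$ or $\ominus$ according to the sign $\sigma'=\sigma\zeta$, and is followed by $(\sigma e',e')$ with a fair $e'$. We discard the states that cannot be reached from the idle states.

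This chain is irreducible and aperiodic, and the numbers of states and letters are as stated. Each bias is either $1$ or at most $1/2$ in modulus. So each nonzero entry of $M_x$ is at least $\omega^4/(16d^2)$.

Let $w_*$ consist of *keep*, the output corresponding to $w^{(d)}$, and $\oplus$. By Lemma 2.7, $M_{w_*}$ has exactly one nonzero column, that of $(\text{sink},1,1)$. Hence **B** holds.

Almost surely $w_*$ occurs before time $0$, and all later changes of $\sigma$ are observed. Thus $X$ determines $Y_0$ whenever $Y_0$ is idle. An excursion starts at a given time with probability at most $1/d$, and its mean duration is at most $5$. This proves (2) with $\varepsilon=5/d$.

For (3), let $\mathcal S$ be the $\sigma$-field generated by the whole process $X$ with $\oplus$ and $\ominus$ identified. It determines the words $\mathbf w_j$ of the excursions and all products $\sigma_t\sigma_{t'}$. Given $\mathcal S$, the signs $\zeta_j$ of the excursions are independent, with means $\vartheta_j=E[\zeta_j|\mathbf w_j]$. Reversing every $\sigma$ and $\sigma'$ preserves the law of the chain, so $\sigma_t$ is fair and independent of $\mathcal S$ and the $\zeta_j$.

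Beyond $\mathcal S$, the observations $X_1^n$ reveal only the signs $\sigma_t\zeta_j$ of the excursions that end in $[1,n]$. The conditional laws of these signs for $\sigma_t=1$ and for $\sigma_t=-1$ are at distance at most $2\sum_j|\vartheta_j|$. An excursion with word $w$ ends at a given time with probability at most $P(\mathbf w=w)/d$. By Jensen's inequality and Lemma 2.7,

$$E\big|E[\sigma_t|X_1^n]\big|\le E\sum_j|\vartheta_j|\le\frac{2na_d}d.$$

Since $\max_yP(Y_t=y|X_1^n)\le\frac12+\frac12|E[\sigma_t|X_1^n]|$, we obtain (3) for $n\le1/a_d=2^{2^d}$.

For the last assertion, take $d=\lfloor K/56\rfloor$ for the lower bound, and use Proposition 2.3 for the upper bound. ∎

The nonzero parameters of this model are not small, but they are finely tuned. The next theorem shows that such tuning is necessary. It also shows that a forgetting time $e^{cK^2}$ needs no tuning. Linear programming is used in a related way by Chen and Kiefer (2014).

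**Theorem 2.3.** *Let $q\ge8$ and let $K$ be large. Consider the models with at most $K$ states in which $\Phi(n)\to0$ and the entries of all $M_x$ have a common denominator at most $q$. The largest value of $F$ among them is $q^{\Theta(K^2)}$. This order is attained with two letters and positive emission probabilities.*

*Proof.* For the lower bound, use Proposition 2.2 with $m=\lfloor K/2\rfloor$, $\theta=1/2$ and $\delta=0$, and omit the independent noise $\xi_t$. In Lemma 2.4, take the distributions $(1-1/r,1/r)$ and $(1/r,1-1/r)$ with $r=\lfloor q/2\rfloor$. Then $\beta\le q^{-c}$, so $F>T\ge q^{cK^2}$.

For the upper bound, we may assume that the denominator is $q$, since the estimates below are monotone in it. Put $s=K^2$. The spans of $\{M_w\mathbf 1:|w|\le k\}$ increase strictly with $k$ until they stabilize. So the vectors with $|w|<K$ span all the $M_w\mathbf 1$.

Let $A,B$ be nonempty sets such that $A\times B$ contains no mergeable pair. Consider the linear program of minimizing $\varrho$, over probability vectors $u$ on $A$ and $v$ on $B$, subject to

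$$|(u-v)\,q^KM_w\mathbf 1|\le\varrho\qquad\text{for all }|w|<K.$$

Suppose that its value is zero. Then $uM_w$ and $vM_w$ have equal masses and disjoint supports for every $w$. Let $\pi$ be the stationary law and $\varphi_w=P(Y_n\in\cdot|X_1^n=w)$. We have

$$\Phi(n)=\sum_i\pi_i\sum_{|w|=n}\|M_w(i,\cdot)-(M_w\mathbf 1)_i\,\varphi_w\|.$$

Hence $2=\sum_{|w|=n}\|(u-v)M_w\|\le2\Phi(n)/\min_i\pi_i$, which contradicts $\Phi(n)\to0$.

So the value is positive. It is attained at a vertex, and there are at most $K+1$ unknowns. The coefficients are integers of modulus at most $q^K$, and those of $\varrho$ have modulus at most $1$. By Cramer's rule, the value is at least $1/((K+1)!\,q^{K^2})$. For $u$ on $A$ and $v$ on $B$, the second sum in (5) is therefore at least

$$\kappa_0:=\frac1{(K+1)!\,q^{K^2+K}}.$$

For arbitrary $u,v$, let $A,B$ be the sets where their respective entries are at least $\kappa_0/(8K)$. If $A\times B$ contains a mergeable pair, the first sum in (5) is at least $q^{-s}\kappa_0/(8K)$. Otherwise, restricting $u,v$ to $A,B$ and normalizing changes each vector by at most $\kappa_0/4$, so the second sum is at least $\kappa_0/2$. Lemma 2.2 now gives $F\le q^{cK^2}$. ∎

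## 3. Convergence of risks

We measure a segmentation by its proportion of misclassified states. The optimal risk and the asymptotic risk are then

$$R(X_1^n)=1-\frac1n\sum_{t=1}^n\max_yP(Y_t=y|X_1^n),\qquad R=1-E\max_yP(Y_0=y|X_{-\infty}^\infty).$$

The convergence $R(X_1^n)\to R$ a.s. is proved under **A** by Lember (2011). Lember and Sova (2021) note that it extends to their condition.

**Theorem 3.1.** *In a $(T,\varepsilon)$-slow model,*

$$R\le\varepsilon,\qquad P\Big(R(X_1^n)\le\frac12-\sqrt\varepsilon\Big)\le\sqrt\varepsilon\quad\text{for every }n\le T.$$

*This occurs, with $\varepsilon\to0$ as $K\to\infty$, for $T=e^{cK^2}$ under* **A** *and for $T=2^{2^{cK}}$ under* **B***. Conversely, in every model and for all $k,n\ge1$,*

$$0\le ER(X_1^n)-R\le2\Phi(k)+\frac{2k}n.$$

*Proof.* The bound $R\le\varepsilon$ is (2). Averaging (3) over $t$ gives $E(\frac12-R(X_1^n))^+\le\varepsilon$, and Markov's inequality applies. The examples are those of Theorems 2.1 and 2.2.

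For the converse, additional observations cannot increase the Bayes error. So the expected error at each time is at least $R$. For $k\le t\le n-k$, it is at most the error based on $X_{t+1-k}^{t+k}$, which is at most $R+\Delta(k)/2\le R+2\Phi(k)$ by Lemma 2.1. At most $2k$ other times remain. ∎

The proofs of Propositions 2.1 and 2.3 remain valid, with other constants, when $1/8$ in the definition of $F$ is replaced by any fixed accuracy. Hence, for the classes of models considered above, $\exp(\Theta(K^2))$ and $\exp(\exp(\Theta(K)))$ are also the worst-case sequence lengths needed to bring the bias of $R(X_1^n)$ below any fixed level in $(0,1/2)$.
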